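# A SHORT PROOF OF THE LIU–SINGH CLASSIFICATION OF RESAMPLING PROCEDURES

Claude

*Autonomous unpublished manuscript*

Liu and Singh (1992) showed that the usual bootstrap and jackknife variance estimators in linear regression have one of two asymptotic representations, an efficient one (type E) and a robust one (type R). We derive both from a difference of two squares and, for the paired bootstrap, one Taylor inequality. As in the original, the covariates are nonrandom and of fixed dimension, the eigenvalues of $X'X/n$ stay away from zero, the errors are independent with bounded variances, and the paired bootstrap is truncated at nearly singular resamples. For the weighted jackknife we assume leverages at most $1/2$. For type R we assume that the covariates have bounded sixth moments, so the paired bootstrap no longer needs bounded covariates. Two clauses of the original theorem omit this moment condition, and we show that they fail without it.

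**1. Introduction.** Resampling offers many estimators of the dispersion of the least squares estimator $\hat\beta$ in the model

$$Y_i=x_i'\beta+e_i,\qquad i=1,\dots,n.$$

Here the $x_i\in\mathbb R^k$ are nonrandom, $k$ is fixed, and the $e_i$ are independent with mean $0$ and variances $\sigma_i^2\le c_0$. Liu and Singh (1992), cited below as LS, found that the common procedures reduce to just two, up to a relative error $O_p(n^{-1})$. Those of type E weight all squared errors equally, and are the more efficient when the errors are identically distributed. Those of type R weight them according to the design, and remain valid when the variances differ.

The robustness of the jackknife had been studied by Hinkley (1977), Wu (1986), Shao and Wu (1987) and Shao (1988). LS treat the procedures one at a time, and the paired bootstrap is the hardest. For $k=1$ they split it into three pieces and estimate the resulting products separately. For general $k$ they outline an argument which adds an exponential bound for the resampled determinant. Chatterjee and Bose (2000) placed a large family of random weight schemes in type R, and Bose and Chatterjee (2002) found second order terms. Chatterjee and Bose (2005, Theorem 3.3) extended the type R representation to scalar estimating equations, using a six-term expansion and moments of order above eight.

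Our aim is a short and complete proof of the LS representations. It has two steps. Lemma 1 replaces squared residuals by squared errors in any weighted sum, by factoring their difference and applying the Cauchy–Schwarz inequality once. This settles five of the six procedures, of both types, because they have closed forms. Lemma 2 reduces the paired bootstrap to one of those five by an inequality valid for every data set. The proof needs no expansion of pseudovalues, no preliminary rate for $\hat\beta$ and no bound on the probability of a nearly singular resample.

The tools are classical. The jackknife deletion formula is in Miller (1974) and Hinkley (1977). Its connection with the sandwich estimator of Eicker (1963) and White (1980) is discussed by MacKinnon and White (1985). LS already expand the resampled inverse when $k=1$. Taking moments in a Taylor expansion of a locally smooth function of limited growth goes back to Cramér (1946, Section 27.7); see also Oehlert (1992). Inequality (3.10) is a special case of Rosenthal's (1970) inequality. We prove what we use of these facts.

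Section 2 describes the procedures and the results for $k=1$. It also shows that Theorem 2(iii) and (iv) of LS are false as printed, and identifies the exact condition that is missing. Section 3 gives the proof for all $k$, together with the comparison of efficiencies. Apart from those two clauses, Theorems 1–7 of LS are obtained under their original hypotheses or weaker ones.

Throughout, $L_n=\sum x_ix_i'$, the residuals are $r_i=Y_i-x_i'\hat\beta$ with average $\bar r$, and the leverages are $h_i=x_i'L_n^{-1}x_i$.

**2. The two types in simple linear regression.** Let $k=1$. The variance to be estimated, and its counterpart with pooled error variances, are

$$v_n=\frac{\sum x_i^2\sigma_i^2}{L_n^2},\qquad \tilde v_n=\frac{\sum\sigma_i^2}{nL_n}.$$

Each bootstrap below produces a refitted least squares estimator $\hat\beta^*$ and estimates $v_n$ by $V=E_*(\hat\beta^*-\hat\beta)^2$, where $E_*$ is expectation given the data.

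2.1. *Classical bootstrap* (B) [Efron (1979)]. The new responses are $Y_i^*=x_i\hat\beta+e_i^*$, with the $e_i^*$ drawn independently and uniformly from the numbers $r_j-\bar r$.

2.2. *Delete-1 jackknife* (J) [Miller (1974)]. If $\hat\beta_{(i)}$ is the fit without observation $i$, then

$$V_{\rm J}=\frac{n-1}{n}\sum(\hat\beta_{(i)}-\hat\beta)^2.$$

2.3. *Paired bootstrap* (PB) [Efron (1979)]. The model is refitted to $n$ pairs drawn with replacement from the $(x_i,Y_i)$. Let $L_n^*$ be the value of $L_n$ in the resample. Following LS, fix $0<\tau<1$ and put $\hat\beta^*=\hat\beta$ when $L_n^*<\tau L_n$.

2.4. *External bootstrap* (ExB) [Wu (1986)]. This is 2.1 with $e_i^*=r_it_i$, where the $t_i$ are i.i.d. with mean $0$ and variance $1$, independent of the data.

2.5. *Weighted bootstrap* (WB) [Liu (1988)]. This is 2.1 with the $e_i^*$ drawn from the numbers $\omega_jr_j$, where $\omega_j=x_j(n/L_n)^{1/2}$. These numbers sum to zero by the normal equation, so no centering is needed.

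2.6. *Weighted jackknife* (WJ) [LS]. This is defined, when no $\omega_i$ vanishes, by

$$V_{\rm WJ}=\frac{n-1}{n}\sum\frac{(\hat\beta_{(i)}-\hat\beta)^2}{\omega_i^2}.$$

The two representations are

$$n(V-\tilde v_n)=\frac1{L_n}\sum(e_i^2-\sigma_i^2)+O_p(n^{-1}),\tag{a}$$

$$n(V-v_n)=\frac n{L_n^2}\sum x_i^2(e_i^2-\sigma_i^2)+O_p(n^{-1}).\tag{b}$$

Below, $m$ and $M$ are positive constants.

THEOREM 1 (Classification). *Suppose that $L_n\ge mn$.*

(i) *Representation* (a) *holds for* B. *It holds for* WJ *if $\max h_i\le 1/2$ for large $n$.*

(ii) *If $\sum x_i^6=O(n)$, then* (b) *holds for* J, PB, ExB *and* WB.

THEOREM 2 (Necessity of the sixth moment). *Suppose that $mn\le L_n\le Mn$ and the errors are standard normal. If* (b) *holds for* ExB *or for* WB, *then $\sum x_i^6=O(n)$.*

Let us compare these statements with those of LS. Part (i) of Theorem 1 contains their Theorem 1, since their condition $\max x_i^2=o(n)$ gives $\max h_i\to0$. Their condition on $\sum x_i^4$ is not needed. Part (ii) contains their Theorem 2(i). It also contains their Theorem 2(ii), on the untruncated paired bootstrap with $c_1\le|x_i|\le c_2$, because truncation at a level $\tau<c_1^2/c_2^2$ then never occurs.

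Their Theorem 2(iii) and (iv) assert (b) for ExB and WB assuming only $mn\le L_n\le Mn$. For a counterexample, take standard normal errors, with $x_i^2=i$ when $i$ is a power of $2$ and $x_i^2=1$ otherwise. Then $n\le L_n\le3n$, but $\sum x_i^6\ge n^3$ whenever $n$ is a power of $2$. So (b) fails by Theorem 2. The sixth moment condition, which LS do impose in their Theorem 4, is thus the weakest design condition that repairs the two clauses.

Theorem 1 is the case $k=1$ of Theorems 3 and 4 below. We prove Theorem 2 here, since it shows the factorization behind Lemma 1 in its simplest form.

PROOF OF THEOREM 2. From the definitions, $V_{\rm ExB}=V_{\rm WB}=\sum x_i^2r_i^2/L_n^2$. Put $u_i=x_i/L_n^{1/2}$ and $G=\sum u_ie_i$, so that $e_i-r_i=u_iG$. The remainder in (b) is $-n/L_n$ times

$$\sum u_i^2(e_i^2-r_i^2)=GN,\qquad N=\sum u_i^3(e_i+r_i).$$

Here $G$ is standard normal. Also $e+r=(2I-uu')e$, and the eigenvalues of $2I-uu'$ are $1$ and $2$. Hence $N$ is centered normal with variance at least $s^2=\sum u_i^6$. Each of the events $|G|<1/4$ and $|N|<s/4$ has probability below $1/4$, so $P(|GN|\ge s/16)>1/2$. Therefore (b) forces $s=O(n^{-1})$, and $\sum x_i^6=L_n^3s^2=O(n)$. □

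**3. The two types in general linear regression.** Now let $k$ be arbitrary but fixed, and put

$$v_n=L_n^{-1}\Big(\sum\sigma_i^2x_ix_i'\Big)L_n^{-1},\qquad \tilde v_n=\Big(n^{-1}\sum\sigma_i^2\Big)L_n^{-1}.$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $C$ denotes constants depending only on $k$, $\tau$ and $c_0$. The two design conditions are

$$\lambda_{\min}(L_n)\ge mn,\tag{3.1}$$

$$\sum\|x_i\|^6=O(n).\tag{3.2}$$

Procedures B, J, PB and ExB are defined as before, with fitted values $x_i'\hat\beta$ and with outer products in place of squares. The truncation in PB now occurs when $\det L_n^*<\tau\det L_n$.

As in LS, procedures WB and WJ are applied to one linear combination $l'\hat\beta=\sum b_iY_i$ at a time, where $l\ne0$ and $b_i=l'L_n^{-1}x_i$. The weights are $\omega_i=b_i(n/\sum b_j^2)^{1/2}$. The resulting estimates turn out to be $l'V_{\rm WB}l$ and $l'V_{\rm WJ}l$ for two matrices that do not depend on $l$, given by (3.5). The theorems refer to these matrices.

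THEOREM 3 (Type E). *Assume* (3.1). *Then*

$$n(V-\tilde v_n)=\sum(e_i^2-\sigma_i^2)L_n^{-1}+O_p(n^{-1})$$

*for* B, *and also for* WJ *if $\max h_i\le1/2$ for large $n$.*

THEOREM 4 (Type R). *Assume* (3.1) *and* (3.2). *Then, for each of* J, PB, ExB *and* WB,

$$n(V-v_n)=nL_n^{-1}\Big(\sum(e_i^2-\sigma_i^2)x_ix_i'\Big)L_n^{-1}+O_p(n^{-1}).$$

These contain Theorems 3, 4, 6 and 7 of LS, the last of which assumes bounded $x_i$.

The comparison of efficiencies, Theorem 5 of LS, comes from the fact that the common coefficient of the $e_i^2$ in Theorem 3 is the average of their coefficients in Theorem 4. To state it, regard symmetric matrices as vectors of length $k(k+1)/2$. Let $g_i$ be the vector corresponding to $n^{3/2}L_n^{-1}x_ix_i'L_n^{-1}$. The average $\bar g$ then corresponds to $n^{1/2}L_n^{-1}$.

THEOREM 5 (Efficiency). *Assume* (3.1) *and* (3.2), *and let the errors be i.i.d. with $\kappa=\operatorname{Var}(e_1^2)<\infty$. Let $V_{\rm E}$ and $V_{\rm R}$ be estimators from Theorems* 3 *and* 4, *respectively. The matrices*

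$$\Gamma_{\rm E}=\kappa n\bar g\bar g',\qquad\Gamma_{\rm R}=\kappa\sum g_ig_i'$$

*are bounded, and $\Gamma_{\rm R}-\Gamma_{\rm E}$ is nonnegative definite. Along any subsequence on which they converge, $n^{3/2}(V_{\rm E}-v_n)$ and $n^{3/2}(V_{\rm R}-v_n)$ have centered normal limits whose dispersion matrices are the limits of $\Gamma_{\rm E}$ and $\Gamma_{\rm R}$.*

In particular, when $\kappa>0$ and the variance of $l'\hat\beta$ is being estimated, the ratio of the two asymptotic variances is $n\sum b_i^4/(\sum b_i^2)^2\ge1$. This is the relative efficiency found by LS.

For the proofs we standardize. Put $u_i=L_n^{-1/2}x_i$, $z_i=u_ir_i$ and $T=L_n^{1/2}VL_n^{1/2}$. Then

$$\sum u_iu_i'=I,\qquad\|u_i\|^2=h_i\le1,\qquad\sum h_i=k,\qquad\sum z_i=0.$$

Since $(L_n/n)^{-1/2}$ is bounded by (3.1), Theorems 3 and 4 follow, respectively, from

$$T=\Big(n^{-1}\sum e_i^2\Big)I+O_p(n^{-1}),\qquad T=\sum e_i^2u_iu_i'+O_p(n^{-1}).\tag{3.3}$$

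Because $Y_i=x_i'\hat\beta+r_i$, the fit $\hat\beta_w$ that counts observation $i$ exactly $w_i$ times satisfies

$$L_n^{1/2}(\hat\beta_w-\hat\beta)=\Big(\sum w_iu_iu_i'\Big)^{-1}\sum w_iz_i\tag{3.4}$$

whenever the inverse exists. When observation $i$ is deleted, the right side is $-(I-u_iu_i')^{-1}z_i=-z_i/(1-h_i)$. For B, ExB and WB we have instead $L_n^{1/2}(\hat\beta^*-\hat\beta)=\sum u_ie_i^*$, where the $e_i^*$ are independent and centered given the data. With $\gamma_i=(1-n^{-1})(1-h_i)^{-2}$, this gives

$$\begin{aligned}T_{\rm B}&=\Big(n^{-1}\sum r_i^2-\bar r^2\Big)I,&\qquad T_{\rm ExB}=T_{\rm WB}&=\sum r_i^2u_iu_i',\\ T_{\rm WJ}&=\Big(n^{-1}\sum\gamma_ir_i^2\Big)I,&T_{\rm J}&=\sum\gamma_ir_i^2u_iu_i'.\end{aligned}\tag{3.5}$$

For WB we used $\sum b_ir_i=0$, so that the estimate is $\sum b_i^2r_i^2$. For WJ we used $l'(\hat\beta_{(i)}-\hat\beta)=-b_ir_i/(1-h_i)$ and $\sum b_i^2=l'L_n^{-1}l$. Note also that

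$$|\gamma_i-1|\le6h_i+n^{-1}\qquad\text{if }h_i\le1/2.\tag{3.6}$$

PROOF OF THEOREM 3. By Lemma 1 below, with $a_i=1/n$, and by (3.6), each of

$$n^{-1}\Big|\sum(e_i^2-r_i^2)\Big|,\qquad\bar r^2,\qquad n^{-1}\sum|\gamma_i-1|r_i^2$$

has mean at most $C/n$. The last is needed only for WJ. Now (3.5) gives the first relation in (3.3). □

LEMMA 1. *We have $Er_i^2\le c_0$ and $E\bar r^2\le c_0/n$. For any constants $a_1,\dots,a_n$,*

$$E\Big|\sum a_i(e_i^2-r_i^2)\Big|\le2c_0\Big(k\sum a_i^2h_i\Big)^{1/2}.$$

PROOF. The hat matrix $H=(u_i'u_j)$ is an orthogonal projection of rank $k$, and $r=(I-H)e$. Every nonrandom matrix $Q$ satisfies $E\|Qe\|^2\le c_0\|Q\|^2$. Hence $E(q'r)^2\le c_0\|q\|^2$ for every vector $q$, which gives the first two claims. With $A=\operatorname{diag}(a_i)$,

$$\sum a_i(e_i^2-r_i^2)=(e-r)'A(e+r)=(He)'\,HA(2I-H)e.$$

By the Cauchy–Schwarz inequality, the absolute mean is at most

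$$c_0\|H\|\,\|HA(2I-H)\|\le2c_0\|H\|\,\|HA\|.$$

Finally, $\|H\|^2=k$ and $\|HA\|^2=\sum a_i^2h_i$. □

PROOF OF THEOREM 4. Put $\eta=\sum h_i^2$, so that $n^{-1}\le\eta\le k$. Since $h_i\le\|x_i\|^2/(mn)$, condition (3.2) gives

$$\sum h_i^3=O(n^{-2}),\qquad\max h_i=O(n^{-2/3}),\qquad\eta\le\Big(k\sum h_i^3\Big)^{1/2}=O(n^{-1}).\tag{3.7}$$

Apply Lemma 1 with $a_i$ equal to a fixed entry of $u_iu_i'$. Then $|a_i|\le h_i$, so the bound is $O(n^{-1})$. This proves the second relation in (3.3) for ExB and WB.

For large $n$, both $T=T_{\rm J}$ and $T=T_{\rm PB}$ satisfy

$$\|T-T_{\rm ExB}\|\le C\sum(h_i+\eta)\|z_i\|^2,\tag{3.8}$$

the first by (3.5) and (3.6), and the second by Lemma 2 below. Since $E\|z_i\|^2\le c_0h_i$, the right side has mean at most $C\eta=O(n^{-1})$. □

LEMMA 2. *Inequality* (3.8) *holds for $T=T_{\rm PB}$, for every design with $L_n$ invertible and every vector of responses.*

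PROOF. Let $i_1,\dots,i_n$ be the indices drawn. Put $\xi_i=u_iu_i'-I/n$ and

$$D=\sum_j\xi_{i_j},\qquad Z=\sum_jz_{i_j}.$$

Both are sums of centered i.i.d. terms, and $I+D=L_n^{-1/2}L_n^*L_n^{-1/2}$. By (3.4), $T_{\rm PB}=E_*FZZ'F$, where $F=(I+D)^{-1}$ if $\det(I+D)\ge\tau$ and $F=0$ otherwise.

The eigenvalues of $I+D$ lie in $[0,1+\|D\|]$. If their product is at least $\tau$, each is at least $\tau(1+\|D\|)^{1-k}$. So in all cases $\|F\|\le C(1+\|D\|)^{k-1}$. We claim that every resample satisfies

$$\|FZZ'F-ZZ'+DZZ'+ZZ'D\|\le C\big(\|D\|^2+\|D\|^{2k}\big)\|Z\|^2.\tag{3.9}$$

If $\|D\|\le1-\tau^{1/k}$, there is no truncation, and (3.9) follows on substituting $F=I-D+D^2F$. Otherwise $\|D\|$ is bounded away from zero, and each of the four terms on the left has norm at most $C\|D\|^{2k}\|Z\|^2$.

It remains to take expectations in (3.9). When products of the sums $D$ and $Z$ are expanded, any term in which some draw occurs exactly once has mean zero. Therefore

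$$E_*ZZ'=\sum z_iz_i'=T_{\rm ExB},\qquad E_*DZZ'=\sum\xi_iz_iz_i'=\sum(h_i-n^{-1})z_iz_i'.$$

The second matrix and its transpose are within the bound (3.8).

The same observation shows that, for real $a_i$ with sum zero and any integer $p\ge1$,

$$E_*\Big(\sum_ja_{i_j}\Big)^{2p}\le C_p\Big(\sum a_i^2\Big)^p,\tag{3.10}$$

where $C_p$ is the number of partitions of a set of size $2p$. Indeed, group the terms of the expansion according to which of the $2p$ factors come from the same draw. A partition with a singleton contributes zero. One with block sizes $s_1,\dots,s_b\ge2$ contributes at most $n^b$ terms, each with mean $\prod_t(n^{-1}\sum_ia_i^{s_t})$. Since $|\sum a_i^s|\le(\sum a_i^2)^{s/2}$ for $s\ge2$, this proves (3.10).

Apply (3.10) to the entries of $Z$ and $D$, noting that $\sum\|\xi_i\|^2=\eta-k/n\le\eta$. We get

$$E_*\|Z\|^4\le C\Big(\sum\|z_i\|^2\Big)^2,\qquad E_*\|D\|^4\le C\eta^2,\qquad E_*\|D\|^{4k}\le C\eta^{2k}.$$

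By the Cauchy–Schwarz inequality and $\eta\le k$, the right side of (3.9) has mean at most $C\eta\sum\|z_i\|^2$. This proves (3.8). □

PROOF OF THEOREM 5. Here $v_n=\tilde v_n$. Put $\varepsilon_i=e_i^2-\sigma_1^2$. Theorems 3 and 4 give

$$n^{3/2}(V_{\rm E}-v_n)=\sum\bar g\,\varepsilon_i+o_p(1),\qquad n^{3/2}(V_{\rm R}-v_n)=\sum g_i\varepsilon_i+o_p(1).$$

The two sums have dispersion matrices $\Gamma_{\rm E}$ and $\Gamma_{\rm R}$, and

$$\Gamma_{\rm R}-\Gamma_{\rm E}=\kappa\sum(g_i-\bar g)(g_i-\bar g)'$$

is nonnegative definite. Since $\|g_i\|\le n^{1/2}h_i/m$, (3.7) shows that $n\|\bar g\|^2\le\sum\|g_i\|^2=O(1)$ and $\max\|g_i\|\to0$. The $\varepsilon_i$ are i.i.d. with finite variance, so both sums satisfy Lindeberg's condition, and the normal limits follow. □

REMARK 1. LS also mention the weighted jackknives of Hinkley (1977) and Wu (1986). These have the form of $T_{\rm J}$ in (3.5), with $\gamma_i$ replaced by $n/(n-k)$ and $(1-h_i)^{-1}$, respectively. Under (3.1) and (3.2) they satisfy (3.8) for large $n$, and so are of type R.

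REMARK 2. Under the same conditions, the delete-$d$ jackknife with $d$ fixed is of type R, as Remark 1 of LS indicates. The estimator is $(n-d)/d$ times the average of $(\hat\beta_{(S)}-\hat\beta)(\hat\beta_{(S)}-\hat\beta)'$ over the deleted sets $S$ of size $d$. Put $z_S=\sum_{i\in S}z_i$ and $h_S=\sum_{i\in S}h_i$. For large $n$, (3.4) shows that each standardized outer product is within $Ch_S\|z_S\|^2$ of $z_Sz_S'$. Now $E\|z_S\|^2\le dc_0h_S$, and the average of $h_S^2$ is at most $d^2\eta/n$. Since $\sum z_i=0$, the average of $z_Sz_S'$ is $d(n-d)T_{\rm ExB}/\{n(n-1)\}$. Hence $T=T_{\rm ExB}+O_p(n^{-1})$.

## REFERENCES

BOSE, A. and CHATTERJEE, S. (2002). Comparison of bootstrap and jackknife variance estimators in linear regression: Second order results. *Statist. Sinica* **12** 575–598.

CHATTERJEE, S. and BOSE, A. (2000). Variance estimation in high dimensional regression models. *Statist. Sinica* **10** 497–515.

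CHATTERJEE, S. and BOSE, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* **33** 414–436.

CRAMÉR, H. (1946). *Mathematical Methods of Statistics*. Princeton Univ. Press.

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

EICKER, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. *Ann. Math. Statist.* **34** 447–456.

HINKLEY, D. V. (1977). Jackknifing in unbalanced situations. *Technometrics* **19** 285–292.

LIU, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16** 1696–1708.

LIU, R. Y. and SINGH, K. (1992). Efficiency and robustness in resampling. *Ann. Statist.* **20** 370–384.

MACKINNON, J. G. and WHITE, H. (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. *J. Econometrics* **29** 305–325.

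MILLER, R. G. (1974). An unbalanced jackknife. *Ann. Statist.* **2** 880–891.

OEHLERT, G. W. (1992). A note on the delta method. *Amer. Statist.* **46** 27–29.

ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

SHAO, J. (1988). On resampling methods for variance and bias estimation in linear models. *Ann. Statist.* **16** 986–1008.

SHAO, J. and WU, C. F. J. (1987). Heteroscedasticity-robustness of jackknife variance estimators in linear models. *Ann. Statist.* **15** 1563–1579.

WHITE, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* **48** 817–838.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* **14** 1261–1295.
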